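\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\complex}{\mathbb{C}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Ahat}{\widehat{\mat{A}}}
\newcommand{\ARP}{\textsf{ARP}\xspace}
\newcommand{\QR}{\textsf{QR}\xspace}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\title{Adaptive randomized pivoting and likelihood ratios}
\author{Claude}
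\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive randomized pivoting (\ARP) turns a rank-$k$ approximation of a matrix
into one built from $k$ of its rows, losing at most a factor $k+1$ in expected
squared error. This note observes that the error in each column is a fixed
multiple of a likelihood ratio between two runs of the pivoting algorithm. The
error bound and its exact equality cases then follow from the fact that
probabilities sum to one.
\end{abstract}

\section{Introduction}

How well can a matrix be approximated using only $k$ of its own rows or
columns? Deshpande, Rademacher, Vempala, and Wang \cite{DRVW06} used volume
sampling to show that some choice comes within a factor $k+1$ of the best
rank-$k$ approximation in squared Frobenius norm, and they showed that this
factor is sharp. Osinsky \cite{Osi25} attained it with a deterministic method
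that needs a single SVD. Cortinovis and Kressner \cite{CK24} then attained it
in expectation with an inexpensive randomized method, which is our subject.

\subsection{Adaptive randomized pivoting}

Let $\mat{A}\in\complex^{m\times n}$, and let $\mat{Q}\in\complex^{m\times k}$
have orthonormal columns. For a list $\sT$ of row indices, abbreviate
$\mat{B}_\sT\coloneqq\mat{B}(\sT,:)$, and likewise for vectors. \emph{Adaptive
randomized pivoting} (\ARP) takes $\sS$ to be the $k$ pivots of randomly
pivoted \QR on $\mat{Q}^*$, a procedure recalled in section~\ref{sec:rpqr}.
Its two possible outputs are
\begin{equation*}
  \Ahat_1\coloneqq\mat{Q}\mat{Q}_\sS^{-1}\mat{A}_\sS
  \quad\text{and}\quad
  \Ahat_2\coloneqq\mat{A}\mat{A}_\sS^\dagger\mat{A}_\sS .
\end{equation*}
The following guarantee is due to Cortinovis and Kressner
\cite[Thm.~2.4]{CK24}, apart from the description of the equality cases. It is
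the main theorem of Epperly's paper \cite[Thm.~1.1]{Epp25}.

\begin{theorem}[Adaptive randomized pivoting]\label{thm:arp}
  With probability one, $\mat{Q}_\sS$ is invertible. Moreover,
  \begin{equation}\label{eq:arp}
    \expect\norm{\mat{A}-\Ahat_2}_{\rm F}^2
    \le \expect\norm{\mat{A}-\Ahat_1}_{\rm F}^2
    \le (k+1)\norm{(\Id-\mat{Q}\mat{Q}^*)\mat{A}}_{\rm F}^2 .
  \end{equation}
  The second inequality is an equality whenever $\mat{Q}$ is in \emph{general
  position}, meaning that all its $k\times k$ submatrices are invertible. More
  precisely, it is an equality if and only if, for every column $\vec{y}$ of
  $\mat{A}$ and every list $\sT$ of $k$ row indices,
  \begin{equation}\label{eq:equality}
    \rank\mat{Q}_\sT<k
    \quad\Longrightarrow\quad
    \rank\,[\,\mat{Q}_\sT\ \ \vec{y}_\sT\,]<k .
  \end{equation}
\end{theorem}

When the columns of $\mat{Q}$ are $k$ dominant left singular vectors of
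$\mat{A}$, the right side of \eqref{eq:arp} is $k+1$ times the squared error of
the best rank-$k$ approximation.

The statements in \cite{Epp25} and in the preprint version of \cite{CK24}
assert equality with no hypothesis, but one is needed. For
$\mat{A}=\diag(2,1)$ and $\mat{Q}=(1,0)^*$, the algorithm always picks the
first row, and its squared error is $1$ rather than $2$. The role of general
position is known from the regression literature \cite[Thm.~5]{DW17}, and the
\ARP bound is quoted as an inequality in \cite[Thm.~2.1]{GX26}.
Theorem~\ref{thm:arp} gives the bound for every input and the equality for
every input on which it is true; see also Appendix~\ref{app:general}.

\subsection{Contributions and outline}

Epperly derives Theorem~\ref{thm:arp} from two imported results: a formula for
the distribution of the pivots \cite{HKPV06} and a theorem on the expected loss
of volume-sampled regression \cite{DW17}. The recent survey
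\cite[Thm.~10.12]{EKN26} also goes through regression. This note shows that
the pivot formula is enough by itself, provided that we use it twice. Take a
column of $\mat{A}$, append its normalized residual $\vec{u}$ to $\mat{Q}$, and
run the same $k$ pivoting steps on the enlarged basis. Then, for that column,
\begin{equation*}
  \frac{\text{squared error of interpolation at }\sT}
       {\text{squared error of orthogonal projection}}
  =(k+1)\cdot
  \frac{\text{probability of $\sT$ with basis }[\,\mat{Q}\ \ \vec{u}\,]}
       {\text{probability of $\sT$ with basis }\mat{Q}} .
\end{equation*}
A likelihood ratio has mean at most one, so no expectation is left to compute.

Section~\ref{sec:rpqr} proves the pivot formula, and section~\ref{sec:proof}
proves the theorem. Neither relies on a result from the literature.
Section~\ref{sec:comparison} compares the argument with earlier ones.

\section{Randomly pivoted \QR}\label{sec:rpqr}

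Randomly pivoted \QR, also called adaptive sampling \cite{DRVW06,DV06,CETW25},
is the Gram--Schmidt process with a random choice of pivot columns. One step on
a matrix $\mat{M}$ has two parts:
\begin{enumerate}
  \item \textit{Draw} an index $s$ with probability
        $\norm{\mat{M}(:,s)}^2/\norm{\mat{M}}_{\rm F}^2$.
  \item \textit{Project} every column of $\mat{M}$ onto the orthogonal
        complement of $\mat{M}(:,s)$.
\end{enumerate}
The probability of a given list of pivots is a standard calculation; see
\cite{HKPV06} or \cite[sec.~2.3]{GX26}. It costs nothing to allow a basis with
more columns than there are steps.

\begin{lemma}[Pivot probabilities]\label{lem:pivots}
  Let $\mat{U}\in\complex^{m\times d}$ have orthonormal columns, where
  $d\ge k$. The first $k$ pivots of randomly pivoted \QR on $\mat{U}^*$ form
  the ordered list $\sT=(t_1,\ldots,t_k)$ with probability
  \begin{equation*}
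    p_{\mat{U}}(\sT)
    =\frac{\det(\mat{U}_\sT\mat{U}_\sT^*)}{d(d-1)\cdots(d-k+1)} .
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $\mat{\Pi}_i$ be the orthoprojector onto the span of columns
  $t_1,\ldots,t_{i-1}$ of $\mat{U}^*$, and let $h_i$ be the distance from
  column $t_i$ to this span. If some $h_i$ is zero, both sides vanish.
  Otherwise, once $t_1,\ldots,t_{i-1}$ have been drawn, the working matrix is
  $\mat{M}=(\Id-\mat{\Pi}_i)\mat{U}^*$. Since $\mat{U}^*\mat{U}=\Id$, we have
  $\norm{\mat{M}}_{\rm F}^2=\tr(\Id-\mat{\Pi}_i)=d-i+1$, so $t_i$ is drawn next
  with probability $h_i^2/(d-i+1)$. Multiply these probabilities. The $h_i$ are
  the diagonal entries of the triangular factor in the \QR decomposition of
  $\mat{U}_\sT^*$, so $h_1^2\cdots h_k^2=\det(\mat{U}_\sT\mat{U}_\sT^*)$.
\end{proof}

In particular, $p_{\mat{U}}(\sT)>0$ exactly when $\mat{U}_\sT$ has rank $k$.
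The lists that \ARP can return are therefore those for which $\mat{Q}_\sT$ is
invertible.

\section{Connection between \ARP and likelihood ratios}

We now compute two things: the interpolation error, and the change in a pivot
probability when the basis gains a column. The same factor appears in both.

\subsection{The error is a likelihood ratio}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:arp}]
  Each row of $\Ahat_1$ lies in the row space of $\mat{A}_\sS$, and each row of
  $\Ahat_2$ is the point of that space nearest to the corresponding row of
  $\mat{A}$. This gives the first inequality.

  Both sides of the second inequality are sums over the columns of $\mat{A}$,
  so fix one column $\vec{y}$. Put
  $\rho\coloneqq\norm{(\Id-\mat{Q}\mat{Q}^*)\vec{y}}$ and
  $\err(\sT)\coloneqq\norm{\vec{y}-\mat{Q}\mat{Q}_\sT^{-1}\vec{y}_\sT}^2$.
  If $\rho=0$, then $\vec{y}$ is in the range of $\mat{Q}$, so the error
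  vanishes and \eqref{eq:equality} holds. Otherwise, write
  $\vec{y}=\mat{Q}\vec{c}+\rho\vec{u}$, where
  $\mat{U}\coloneqq[\,\mat{Q}\ \ \vec{u}\,]$ has orthonormal columns.

  Let $\mat{Q}_\sT$ be invertible, and set
  $\vec{z}\coloneqq\mat{Q}_\sT^{-1}\vec{u}_\sT$. By the Pythagorean theorem,
  \begin{equation}\label{eq:error}
    \err(\sT)=\rho^2\norm{\vec{u}-\mat{Q}\vec{z}}^2
    =\rho^2\,(1+\norm{\vec{z}}^2).
  \end{equation}
  Since $\mat{U}_\sT=\mat{Q}_\sT\,[\,\Id\ \ \vec{z}\,]$,
  Lemma~\ref{lem:pivots} with $d=k+1$ and with $d=k$ gives
  \begin{equation}\label{eq:ratio}
    \frac{p_{\mat{U}}(\sT)}{p_{\mat{Q}}(\sT)}
    =\frac{k!}{(k+1)!}\,\det(\Id+\vec{z}\vec{z}^*)
    =\frac{1+\norm{\vec{z}}^2}{k+1}.
  \end{equation}
  Thus $p_{\mat{Q}}(\sT)\err(\sT)=(k+1)\rho^2\,p_{\mat{U}}(\sT)$. Because
  $p_{\mat{U}}$ is a probability distribution,
  \begin{equation*}
    \expect[\err(\sS)]
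    =(k+1)\rho^2\sum_{\sT\,:\,\mat{Q}_\sT\text{ invertible}}p_{\mat{U}}(\sT)
    \le(k+1)\rho^2 .
  \end{equation*}
  Equality holds exactly when $p_{\mat{U}}$ vanishes on the omitted lists, that
  is, when $\rank\mat{U}_\sT<k$ whenever $\mat{Q}_\sT$ is singular. This is
  condition \eqref{eq:equality}, as $\mat{U}_\sT$ and
  $[\,\mat{Q}_\sT\ \ \vec{y}_\sT\,]$ have the same range. In general position,
  only lists with a repeated index are omitted, so the condition holds.
\end{proof}

The loss formula for volume-sampled regression \cite[Thm.~5]{DW17}, which is an
input to the proof in \cite{Epp25}, now comes out as a corollary. Let $\mat{Q}$
be an orthonormal basis for the range of a matrix
$\mat{X}\in\complex^{m\times k}$ of rank $k$. By Lemma~\ref{lem:pivots}, \ARP
selects each $k$-element set $\sT$ with probability proportional to
$|\det\mat{X}_\sT|^2$, and $\mat{X}\mat{X}_\sS^{-1}=\mat{Q}\mat{Q}_\sS^{-1}$.
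It remains to apply Theorem~\ref{thm:arp} with $\mat{A}=\vec{y}$.

\subsection{Comparison with earlier proofs}\label{sec:comparison}

We know of three earlier routes to the bound.

\paragraph{Following the iteration.}
Building on \cite{Osi25}, Cortinovis and Kressner \cite[sec.~2.3]{CK24} factor
the error map into $k$ oblique projectors. They prove that each intermediate
residual is orthogonal to the current working basis, evaluate a conditional
expectation at each step, and telescope. The proof above looks only at the
final error, so it needs no factorization and no invariant for intermediate
residuals.

\paragraph{Adding a row.}
Derezi\'nski and Warmuth \cite{DW17} use a leave-one-out identity to express
the loss at each unselected row through a $(k+1)\times(k+1)$ minor of
$[\,\mat{X}\ \ \vec{y}\,]$. They regroup the resulting double sum by sets of
$k+1$ rows, in the manner of \cite{DRVW06}, and evaluate it by the
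Cauchy--Binet formula. We borrow from them the idea of appending the data
vector to the basis.

\paragraph{Replacing a column.}
The closest argument goes back to the variance formula of Ermakov and
Zolotukhin \cite{EZ60}. See \cite[App.~A.2]{GBV19} for a modern account and
\cite[Lem.~D.1]{HPMTC26} for a recent direct treatment of volume-sampled
interpolants. In our notation, one starts from \eqref{eq:error} and writes each
entry of $\vec{z}$ by Cramer's rule. The second moment of that entry is then
found by applying Cauchy--Binet to the matrix obtained from $\mat{Q}$ by
replacing one column with $\vec{u}$.

\medskip
The last two arguments concern volume sampling. To say anything about \ARP,
they need the case $d=k$ of Lemma~\ref{lem:pivots} \emph{in addition to} a
separate evaluation of a sum of determinants. Our proof keeps the lemma, whose
proof is the same for every $d$, and drops the separate evaluation. The one sum
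that we use, $\sum_\sT p_{\mat{U}}(\sT)=1$, could be checked by Cauchy--Binet,
but there is no need: it says only that the algorithm returns some list.

The lemma and the algebra in \eqref{eq:error} and \eqref{eq:ratio} are all
standard. What we have not seen elsewhere is the comparison with a second run
of the algorithm, stopped one step before its end. The earlier proofs do have
byproducts that ours lacks. The stepwise argument can be derandomized to give
Osinsky's algorithm, and Cramer's rule also shows that
$\expect\Ahat_1=\mat{Q}\mat{Q}^*\mat{A}$. Neither fact is part of
Theorem~\ref{thm:arp}.

\appendix

\section{General position}\label{app:general}

No condition on $\mat{Q}$ weaker than general position guarantees equality,
even when $\mat{Q}$ is obtained from an SVD of $\mat{A}$.

\begin{proposition}[Necessity of general position]
  Suppose that $\mat{Q}\in\complex^{m\times k}$ has orthonormal columns and is
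  not in general position. Then the second inequality in \eqref{eq:arp} is
  strict for some matrix $\mat{A}$ having the columns of $\mat{Q}$ as its $k$
  dominant left singular vectors.
\end{proposition}

\begin{proof}
  Some $k$ rows of $\mat{Q}$ are independent, and some $k$ rows are dependent.
  Pass from the former set to the latter by exchanging one index at a time, and
  let $\sT$ be the first dependent set encountered. Then
  $\rank\mat{Q}_\sT=k-1$. Choose $\vec{y}$ with $\vec{y}_\sT$ outside the range
  of $\mat{Q}_\sT$. The vector $(\Id-\mat{Q}\mat{Q}^*)\vec{y}$ is nonzero, and
  its normalization $\vec{u}$ satisfies
  $\rank\,[\,\mat{Q}_\sT\ \ \vec{u}_\sT\,]=k$. The matrix
  $\mat{A}\coloneqq[\,2\mat{Q}\ \ \vec{u}\,]$ has the required singular
  vectors, and its last column violates \eqref{eq:equality}.
\end{proof}

\end{document}
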